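# Undecidable Intuitionistic Modal Logics via One-Sided Scott-Lemmon Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the intuitionistic modal logic $\mathsf{IK}$ becomes undecidable when it is extended with a single Scott-Lemmon axiom $\Diamond^h\Box^iA\supset\Box^j\Diamond^kA$ such that $i+k\geq 1$ and $h+i\neq j+k$. In particular, each of the two conjuncts of the usual axioms T, B, 4 and 5 gives an undecidable logic on its own. For example, $\mathsf{IK}+(\Box A\supset A)$ and $\mathsf{IK}+(\Box A\supset\Box\Box A)$ are undecidable and lack the finite model property. The same holds for $\mathsf{IK}$ with Löb's axiom for $\Box$. The proof shows that, under suitable assumptions, such an axiom closes the theory of a world under propositional substitutions. Three independent substitutions suffice to encode the tiling problem.

**Keywords:** Bi-relational model · Finite model property · Intuitionistic modal logic · Scott-Lemmon axiom · Tiling · Undecidability

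## 1 Introduction

The logic $\mathsf{IK}$ of Fischer Servi [4] and of Plotkin and Stirling [15] is the intuitionistic counterpart of the modal logic $\mathsf K$ that arises when relational semantics is read in an intuitionistic meta-theory [17]. Plotkin and Stirling also studied its extensions with the Scott-Lemmon axioms $\Diamond^h\Box^iA\supset\Box^j\Diamond^kA$. Since $\Diamond$ and $\Box$ are not interdefinable, such an axiom need not entail its classical dual. One may therefore adopt it alone (*one-sided*) or paired with its dual. The customary intuitionistic axioms T, B, 4 and 5 are pairs of this kind.

Both conventions have a well-developed proof theory. For paired axioms there are the labelled systems of Simpson [17] and the nested systems of Straßburger [18]. Lyon [10] gave nested systems for all *Horn-Scott-Lemmon axioms (HSLs)*, that is, all axioms $(\Diamond^n\Box A\supset\Box^mA)\land(\Diamond^mA\supset\Box^n\Diamond A)$. He proposed to use these systems for decision procedures, with the transitive extensions of $\mathsf{IK}$ as the main target. For one-sided axioms, cut-free labelled systems were given by Marin, Morales and Straßburger [12].

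Several logics with paired axioms are known to be decidable. Simpson [17] treated $\mathsf{IK}+\mathrm T$, $\mathsf{IK}+\mathrm B$ and $\mathsf{IS5}$, among others. Recently, $\mathsf{IK4}$ was shown decidable by Piazza [14], $\mathsf{IK4}$ and $\mathsf{IS4}$ by Girlando, Kuznets, Marin and Straßburger [6], and a model-theoretic proof for $\mathsf{IK4}$ was given by Fernández-Duque [3]. The closest negative result we know is Lyon's [11]: validity in multi-modal intuitionistic grammar logics is undecidable when the logic is part of the input. It is obtained by embedding the corresponding classical logics. To our knowledge, the decision problem has not been settled even for $\mathsf{IK}+(\Box A\supset A)$, whose classical version is decidable.

In this paper we show that the pairing of axioms is essential for decidability. The idea is as follows. A formula of $\mathsf{IK}$ can state that the valuation at a successor is the image of the current valuation under a substitution. A one-sided axiom then carries any true propositional formula around a cycle of such links and returns a substitution instance of it. The dual axiom would make this step reversible. Without the dual, we obtain a substitution rule strong enough to encode tilings.

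Several ingredients come from earlier work. Our substitutions move along a variant of the Rieger-Nishimura ladder [13]. That substitutions in two variables can have infinite orbits was observed by Ghilardi and Santocanale [5]. Substitution instances of ladder formulae underlie the undecidable intermediate logics of Shehtman [16] and Chagrov (see [2, Ch. 16]), whose axioms are designed for the purpose. Tilings were used for intuitionistic predicate logic in [9]. Our frames are built like the derived graphs of voltage graphs [7].

We obtain three results. First, we give a sufficient condition, in terms of finite weighted graphs, for an entire interval of logics to be undecidable (Thm. 3). Second, we verify it for every Scott-Lemmon axiom with $i+k\geq1$ and $h+i\neq j+k$ (Thm. 4). This covers both conjuncts of every HSL with $m\neq n+1$. Third, we treat some combinations of axioms (Thm. 5). For instance, $\mathsf{IS4}=\mathsf{IK}+\mathrm T+4$ and $\mathsf{IS5}=\mathsf{IK}+\mathrm T+5$ become undecidable when either conjunct of 4, respectively 5, is deleted.

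Sect. 2 fixes the logics and their semantics, and Sect. 3 introduces weighted graphs. Sect. 4 encodes tilings by substitution instances of one propositional formula. Sect. 5 shows how a modal axiom generates these instances, and Sect. 6 applies the result to particular logics.

## 2 Logical Preliminaries

Formulae are given by the following grammar, where $p$ ranges over a denumerable set of atoms:
$$A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\supset A \mid \Diamond A \mid \Box A$$
We put ${\sim}A:=A\supset\bot$ and let $\supset$ bind most weakly. The empty disjunction is $\bot$ and the empty conjunction is ${\sim}\bot$.

**Definition 1 (Bi-relational Model [15]).** A *frame* is a triple $(W,\leq,R)$, where $\leq$ is a preorder on the non-empty set $W$ and $R\subseteq W\times W$ satisfies:

- (F1) if $wRy$ and $y\leq y'$, then $w'Ry'$ for some $w'\geq w$;
- (F2) if $wRy$ and $w\leq w'$, then $w'Ry'$ for some $y'\geq y$.

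A *model* adds a valuation $V$, assigning a set of atoms to each world, such that $w\leq w'$ implies $V(w)\subseteq V(w')$.

**Definition 2 (Semantic Clauses [15]).** We let $w\Vdash p$ iff $p\in V(w)$. The connectives $\bot$, $\land$ and $\lor$ are evaluated classically at each world, and:

- $w\Vdash A\supset B$ iff every $w'\geq w$ that satisfies $A$ satisfies $B$;
- $w\Vdash\Diamond A$ iff $y\Vdash A$ for some $y$ with $wRy$;
- $w\Vdash\Box A$ iff $y\Vdash A$ whenever $w\leq w'Ry$.

A formula is *globally true* on a model iff it holds at every world. It is *valid* on a frame iff it is globally true under every valuation.

Truth is *persistent*, that is, preserved upward along $\leq$. Clearly $w\Vdash\Diamond^nA$ iff $y\Vdash A$ for some $y$ with $wR^ny$. By persistence and (F1), for all $n\geq0$,
$$w\Vdash\Box^nA\quad\text{iff}\quad y\Vdash A\text{ whenever }w\leq w'R^ny. \tag{1}$$

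**Definition 3 (Logic).** A *logic* is a set of formulae that is closed under substitution, modus ponens and necessitation, and that contains intuitionistic propositional logic and the axioms
$$\Box(A\supset B)\supset(\Box A\supset\Box B)\qquad \Box(A\supset B)\supset(\Diamond A\supset\Diamond B)\qquad{\sim}\Diamond\bot$$
$$\Diamond(A\lor B)\supset\Diamond A\lor\Diamond B\qquad(\Diamond A\supset\Box B)\supset\Box(A\supset B).$$
The least logic is $\mathsf{IK}$, and $\mathsf{IK}+\mathcal A$ is the least logic containing the axioms $\mathcal A$.

We use the following standard facts. The second is given by the canonical model of prime theories.

**Theorem 1 (Soundness and Completeness [4,15,17]).**

1. The formulae valid on a class of frames form a logic.
2. If $L$ is a logic and $A\notin L$, then there is a model on which every member of $L$ is globally true and $A$ is not.

**Definition 4 (Slope, Dual, Half).** For $h,i,j,k\in\mathbb N$, we write $G(h,i,j,k)$ for the *Scott-Lemmon axiom* $\Diamond^h\Box^iA\supset\Box^j\Diamond^kA$. Its *slope* is $j+k-h-i$ and its *dual* is $G(j,k,h,i)$. It is a *half* iff $i+k=1$.

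The halves are exactly the conjuncts $G(n,1,m,0)$ and $G(m,0,n,1)$ of HSLs. We name the familiar ones as follows.

| HSL | First half | Slope | Second half | Slope |
|---|---|---|---|---|
| T | $\mathrm T_\Box$: $\Box A\supset A$ | $-1$ | $\mathrm T_\Diamond$: $A\supset\Diamond A$ | $1$ |
| B | $\mathrm B_\Box$: $\Diamond\Box A\supset A$ | $-2$ | $\mathrm B_\Diamond$: $A\supset\Box\Diamond A$ | $2$ |
| 4 | $4_\Box$: $\Box A\supset\Box\Box A$ | $1$ | $4_\Diamond$: $\Diamond\Diamond A\supset\Diamond A$ | $-1$ |
| 5 | $5_\Box$: $\Diamond\Box A\supset\Box A$ | $-1$ | $5_\Diamond$: $\Diamond A\supset\Box\Diamond A$ | $1$ |

The seriality axiom D is $\Box A\supset\Diamond A$. It is valid on every frame in which each world has an $R$-successor.

## 3 Graph Theoretic Preliminaries

We write $e_1,e_2,e_3$ for the unit vectors of $\mathbb Z^3$, and put $\mathbf 1:=(1,1,1)$. Vectors are ordered coordinatewise. We write $|u|$ for the (possibly negative) sum $u_1+u_2+u_3$.

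**Definition 5 (Weighted Graph).** A *weighted graph* $\Gamma=(C,E,\delta,c_0)$ is a finite directed graph $(C,E)$, possibly with loops, together with a function $\delta:E\to\mathbb Z^3$ and a *root* $c_0$ from which every vertex is reachable.

Walks may have length $0$. We write $\pi\pi'$ for the concatenation of two walks, $\mathrm{end}(\pi)$ for the last vertex of $\pi$, and $\delta(\pi)$ for the sum of the weights along $\pi$. A *complete* graph has all possible edges, including loops.

**Definition 6 (Fork, Gain).** Let $G=G(h,i,j,k)$. A *$G$-fork* is a pair $(\pi,\rho)$ of walks of lengths $h$ and $j$ with the same first vertex. A *completion* of it is a pair $(\pi',\rho')$ of walks of lengths $i$ and $k$ that start at $\mathrm{end}(\pi)$ and $\mathrm{end}(\rho)$, respectively, and end at a common vertex. The *gain* of the completion is $\delta(\rho\rho')-\delta(\pi\pi')$.

- $\Gamma$ *admits* $G$ iff every $G$-fork has a completion, and all completions of all $G$-forks have gains in $\mathbb N^3$.
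- $\Gamma$ is *spanning* for $G$ iff it admits $G$ and has three $G$-forks such that any choice of one completion for each gives three linearly independent gains.

**Example 1.** Take vertices $c_0,1,2,3,c_\infty$. Take the edge $(c_0,c_\infty)$ and the edges $(c_0,r)$ and $(r,c_\infty)$ for $r=1,2,3$. Let $\delta(c_0,r):=e_r$, and let all other weights be $0$. A fork for $4_\Box=G(0,1,2,0)$ amounts to a walk of length two, so it is $c_0,r,c_\infty$ for some $r$. Its only completion uses the edge $(c_0,c_\infty)$ and has gain $e_r$. Hence this graph is spanning for $4_\Box$.

**Remark 1.** Passing to the dual axiom exchanges the two sides of each fork, and so negates all gains. Thus $\Gamma$ admits (is spanning for) $G$ iff the graph with weights $-\delta$ admits (is spanning for) the dual of $G$. If one weighted graph admits both $G$ and its dual, then all their gains are $0$. This is why our method does not apply to paired axioms.

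**Definition 7 (Shift Order, Derived Frame).** A *shift order* is a non-empty poset $(X,\preceq)$ with an action $x\mapsto x+u$ of $\mathbb Z^3$ by order automorphisms, such that $x\preceq x+u$ for all $u\in\mathbb N^3$. The *derived frame* $X\otimes\Gamma$ has the worlds $X\times C$ and the relations:

- $(x,c)\leq(x',c')$ iff $x\preceq x'$ and $c=c'$;
- $(x,c)R(x',c')$ iff $(c,c')\in E$ and $x'=x+\delta(c,c')$.

We let $\mathrm{Log}(\Gamma)$ be the set of formulae valid on $X\otimes\Gamma$ for every shift order $X$.

Conditions (F1) and (F2) hold because $\mathbb Z^3$ acts by automorphisms. Hence $\mathrm{Log}(\Gamma)$ is a logic. It contains D if every vertex has an outgoing edge.

**Lemma 1.** If $\Gamma$ admits $G=G(h,i,j,k)$, then $\mathsf{IK}+G\subseteq\mathrm{Log}(\Gamma)$.

*Proof.* Suppose that $(x,c)\Vdash\Diamond^h\Box^iA$ in a model on $X\otimes\Gamma$. Then there is a walk $\pi$ of length $h$ from $c$ such that $y:=(x+\delta(\pi),\mathrm{end}(\pi))$ satisfies $\Box^iA$. Let $x'\succeq x$, and let $\rho$ be a walk of length $j$ from $c$. By (1), it suffices to show that $(x'+\delta(\rho),\mathrm{end}(\rho))\Vdash\Diamond^kA$.

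Take a completion $(\pi',\rho')$ of $(\pi,\rho)$, with gain $d\in\mathbb N^3$. The world $(x'+d+\delta(\pi),\mathrm{end}(\pi))$ lies above $y$. Following $\pi'$ from it leads to
$$(x'+d+\delta(\pi\pi'),\mathrm{end}(\pi'))=(x'+\delta(\rho\rho'),\mathrm{end}(\rho')).$$
This world satisfies $A$ by (1), and it is reached from $(x'+\delta(\rho),\mathrm{end}(\rho))$ in $k$ steps. ∎

## 4 Encoding Tilings

This section involves no modalities.

**Definition 8 (Tile System).** A *tile system* is a triple $\mathcal T=(T,H_1,H_2)$, where $T$ is a finite non-empty set and $H_1,H_2\subseteq T\times T$. It *tiles* $S\subseteq\mathbb Z^2$ iff there is a map $\tau:S\to T$ such that
$$(\tau(m,n),\tau(m+1,n))\in H_1\qquad\text{and}\qquad(\tau(m,n),\tau(m,n+1))\in H_2$$
whenever the two points concerned lie in $S$.

**Theorem 2 (Berger [1]).** The set of tile systems that do not tile $\mathbb Z^2$ is $\Sigma^0_1$-complete.

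By compactness, $\mathcal T$ tiles $\mathbb Z^2$ if it tiles each triangle $\Delta_N:=\{(m,n)\in\mathbb N^2\mid m+n\leq N\}$.

Fix $\mathcal T$ and regard its tiles as atoms. Let $\Phi$ consist of the tiles and eight further atoms $a_1,a_2,a_3,b_1,b_2,b_3,f,g$. A *base formula* is a formula over $\Phi$ without modalities.

**Definition 9 (Shift).** For $r\in\{1,2,3\}$, let $\sigma_r$ be the substitution given by
$$\sigma_r(a_r):=b_r\lor(b_r\supset a_r)\qquad\sigma_r(b_r):=a_r\lor(a_r\supset b_r)$$
and fixing all other atoms. For a base formula $B$ and $u\in\mathbb N^3$, put $B[u]:=\sigma_1^{u_1}\sigma_2^{u_2}\sigma_3^{u_3}(B)$.

The three substitutions commute, so $B[u][v]=B[u+v]$.

**Definition 10 (Tiling Formula).** Put $Q_t:=t\supset a_1\lor a_2\lor a_3$ for $t\in T$, and $P:=\bigwedge_{t\in T}Q_t$. Let $\Theta$ be the conjunction of:

- (C1) $(P[e_1]\supset P\lor f)\supset g$;
- (C2) $P[e_r]\supset P[e_{r'}]\lor f$, for $r,r'\in\{1,2,3\}$;
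- (C3) $P[2e_1]\supset Q_t[e_3]\lor Q_{t'}[e_r]\lor f$, for $r\in\{1,2\}$ and $(t,t')\in (T\times T)\setminus H_r$.

One should read the *failure* of $Q_t[u]$ as saying that tile $t$ is present at position $u$. Then $P[u]$ says that $u$ is empty. The formula $\Theta$ arranges that the occupied positions end at a plane on which $|u|$ is constant, and that this plane is correctly tiled.

We call $U\subseteq\mathbb N^3$ *thick* iff it contains a translate of $\{0,\dots,N\}^3$ for every $N$.

**Lemma 2.** Let $w$ be a world of a model such that $w\nVdash g$ and $\{u\mid w\Vdash\Theta[u]\}$ is thick. Then $\mathcal T$ tiles $\mathbb Z^2$.

*Proof.* Let $N\geq1$, and choose $v$ such that $w\Vdash\Theta[v+u]$ for all $u\in\{0,\dots,N\}^3$. Shifts fix $f$ and $g$. Hence (C1), shifted by $v+Ne_3$, gives a world $y\geq w$ with
$$y\Vdash P[v+Ne_3+e_1],\qquad y\nVdash P[v+Ne_3],\qquad y\nVdash f.$$
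By (C2), for $u\in\mathbb N^3$ with $|u|\leq N$, the truth of $P[v+u+e_r]$ at $y$ does not depend on $r$. Any two vectors of $\mathbb N^3$ with the same sum are connected by steps of the form $u+e_r\mapsto u+e_{r'}$. Therefore $P[v+u]$ fails at $y$ whenever $|u|=N$, and holds at $y$ whenever $|u|=N+1$.

For $(m,n)\in\Delta_N$ we may thus choose a tile $t=\tau(m,n)$ with $y\nVdash Q_t[v+(m,n,N-m-n)]$. Let $m+n<N$ and $u:=(m,n,N-1-m-n)$. The vectors $u+e_3$, $u+e_1$ and $u+e_2$ represent the points $(m,n)$, $(m+1,n)$ and $(m,n+1)$. Moreover $y\Vdash P[v+u+2e_1]$. So (C3), shifted by $v+u$, shows that both matching conditions hold at $(m,n)$. Hence $\mathcal T$ tiles every $\Delta_N$. ∎

The converse has to be realized on a shift order. We evaluate base formulae on a poset with a monotone valuation by the propositional clauses of Def. 2.

**Lemma 3.** If $\mathcal T$ tiles $\mathbb Z^2$, then there is a shift order $X$ with a monotone valuation such that:

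1. $x\Vdash B[u]$ iff $x+u\Vdash B$, for all $x\in X$, $u\in\mathbb N^3$ and base formulae $B$;
2. $\Theta$ holds at every point, and $g$ fails at some point $o$.

*Proof.* *The ladder.* Partially order $\Lambda:=\mathbb Z\times\{0,1\}$ by
$$(n,\epsilon)\preceq(n',\epsilon')\quad\text{iff}\quad(\epsilon=\epsilon'\text{ and }n\leq n')\text{ or }n+2\leq n'.$$
Let $a$ hold at $(n,\epsilon)$ iff $n\geq\epsilon$, and let $b$ hold there iff $n\geq1-\epsilon$. This valuation is monotone. The only point satisfying $b$ but not $a$ is $(0,1)$. So $b\supset a$ holds at $(n,0)$ iff $n\geq-1$, and at $(n,1)$ iff $n\geq1$. From this and the symmetric computation we obtain
$$\begin{aligned}(n,\epsilon)\Vdash b\lor(b\supset a)&\quad\text{iff}\quad(n+1,\epsilon)\Vdash a,\\(n,\epsilon)\Vdash a\lor(a\supset b)&\quad\text{iff}\quad(n+1,\epsilon)\Vdash b.\end{aligned}\tag{2}$$
We order $\Lambda^3$ coordinatewise and write $\langle u\rangle:=((u_1,1),(u_2,1),(u_3,1))$ for $u\in\mathbb Z^3$.

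*The shift order.* Let $\tau$ be a tiling of $\mathbb Z^2$. For $t\in T$, the set
$$D_t:=\{v\in\mathbb Z^3\mid |v|<0,\text{ or }|v|=0\text{ and }\tau(v_1,v_2)=t\}$$
is downward closed. Let $X$ consist of a point $o$, points $\omega_v$ for $v\in\mathbb Z^3$, and the pairs $(t,\lambda)\in T\times\Lambda^3$. The order is given by the following clauses and no others:

- $o$ is the least point;
- $\omega_v\preceq\omega_{v'}$ iff $v\leq v'$;
- $(t,\lambda)\preceq(t',\lambda')$ iff $t=t'$ and $\lambda\preceq\lambda'$;
- $\omega_v\preceq(t,\lambda)$ iff $\langle v-d\rangle\preceq\lambda$ for some $d\in D_t$.

This is a partial order, since $v\leq v'$ implies $\langle v-d\rangle\preceq\langle v'-d\rangle$. Put $o+u:=o$ and $\omega_v+u:=\omega_{v+u}$. Obtain $(t,\lambda)+u$ by adding $u_r$ to the integer component of $\lambda_r$, for each $r$. With this action $X$ is a shift order.

No atom holds at $o$, and only $g$ holds at $\omega_v$. The atoms true at $(t,\lambda)$ are $t$, $f$ and $g$, together with $a_r$ if $\lambda_r\Vdash a$ and $b_r$ if $\lambda_r\Vdash b$. This valuation is monotone.

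*Item 1.* It suffices to treat $u=e_r$. Since $x\mapsto x+e_r$ is an automorphism, induction on $B$ reduces the claim to atoms. Only $a_r$ and $b_r$ need an argument.

The map $(t,\lambda')\mapsto\lambda'_r$ sends the points above $(t,\lambda)$ onto the points above $\lambda_r$. Hence a formula in $a_r,b_r$ is evaluated at $(t,\lambda)$ as the corresponding formula in $a,b$ is at $\lambda_r$, and (2) applies.

At $o$ and at the points $\omega_v$, we must show that $\sigma_r(a_r)$ and $\sigma_r(b_r)$ fail. Given $v$, choose $d$ with $d_r=v_r+2$ and $|d|<0$, and any $t\in T$. Then $o\preceq\omega_v\preceq(t,\langle v-d\rangle)$. The $r$-th coordinate of $\langle v-d\rangle$ is $(-2,1)$, where both formulae fail by (2). By persistence they fail at $\omega_v$ and at $o$.

*Item 2.* We have $\omega_v\nVdash Q_t$ iff $a_1,a_2,a_3$ all fail at $(t,\langle v-d\rangle)$ for some $d\in D_t$. This says that $v\leq d$ for some $d\in D_t$. Consequently,
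$$\omega_v\nVdash Q_t\ \text{ iff }\ v\in D_t,\qquad\qquad\omega_v\Vdash P\ \text{ iff }\ |v|\geq1.\tag{3}$$
The atom $g$ fails only at $o$. The antecedent of (C1) fails at $o$, as witnessed by $\omega_0$. So (C1) holds everywhere.

The consequents of (C2) and (C3) hold at each $(t,\lambda)$, because $f$ does. Their antecedents fail at $o$, by item 1 and (3). It remains to check that at each $\omega_v$ the antecedent implies the consequent. For (C2) this is immediate from (3). For (C3), suppose that $P[2e_1]$ holds at $\omega_v$ while $Q_t[e_3]$ and $Q_{t'}[e_r]$ fail. Then $|v|\geq-1$, $v+e_3\in D_t$ and $v+e_r\in D_{t'}$. Hence $|v|=-1$ and $t=\tau(v_1,v_2)$, and $t'$ is the next tile in direction $r$. Thus $(t,t')\in H_r$, contrary to the side condition of (C3). ∎

## 5 Simulating Substitutions

Lem. 2 requires infinitely many shifts of $\Theta$. We now obtain them from finitely many by means of a modal axiom.

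Fix an axiom $G=G(h,i,j,k)$ and a weighted graph $\Gamma=(C,E,\delta,c_0)$ that admits it. We regard the vertices of $\Gamma$ as atoms outside $\Phi$. Let $\mu\geq1$ be an integer bounding the absolute values of all coordinates of weights, and put
$$\ell:=\#C+h+i+j+k,\qquad\boldsymbol\mu:=\mu\mathbf 1,\qquad\kappa:=(\ell+1)\boldsymbol\mu.$$

**Definition 11 (Link, Graph Formula).** For an edge $(c,c')$ of weight $d$, let $\mathrm{Link}_{c,c'}$ be the conjunction, over all $p\in\Phi$, of
$$\Diamond(c'\land p[\boldsymbol\mu])\supset p[\boldsymbol\mu+d]\qquad\text{and}\qquad p[\boldsymbol\mu+d]\supset\Box(c'\supset p[\boldsymbol\mu]).$$
Let $\chi$ be the conjunction of the formulae ${\sim}(c\land c')$ for distinct $c,c'\in C$, and of the formulae
$$c\supset\Big(\Box\bigvee_{(c,c')\in E}c'\Big)\land\bigwedge_{(c,c')\in E}(\Diamond c'\land\mathrm{Link}_{c,c'})$$
for $c\in C$. The *graph formula* is $\Xi:=c_0\land\chi\land\Box\chi\land\dots\land\Box^\ell\chi$.

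The offsets $\boldsymbol\mu$ and $\kappa$ serve only to keep all shifts non-negative. Although a link has conjuncts only for the atoms, (F1) and (F2) extend it to all base formulae.

**Lemma 4.** Let $(c,c')$ be an edge of weight $d$. Suppose that $w\Vdash\mathrm{Link}_{c,c'}$, $wRy$ and $y\Vdash c'$. Then, for all base formulae $B$ and all $u\geq\boldsymbol\mu$,
$$w\Vdash B[u+d]\quad\text{iff}\quad y\Vdash B[u].$$

*Proof.* Replacing $B$ by $B[u-\boldsymbol\mu]$, we may assume that $u=\boldsymbol\mu$. We argue by induction on $B$, for all such pairs $(w,y)$ at once. The atomic case is given by the link, and the cases of $\bot$, $\land$ and $\lor$ are immediate. Let $B=B_1\supset B_2$.

Suppose that $y\nVdash B[u]$. Then some $y'\geq y$ satisfies $B_1[u]$ but not $B_2[u]$. By (F1), there is a $w'\geq w$ with $w'Ry'$. By persistence, the induction hypothesis applies to $(w',y')$. So $w'$ satisfies $B_1[u+d]$ but not $B_2[u+d]$, and $w\nVdash B[u+d]$.

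Conversely, suppose that some $w'\geq w$ satisfies $B_1[u+d]$ but not $B_2[u+d]$. By (F2), there is a $y'\geq y$ with $w'Ry'$. The induction hypothesis for $(w',y')$ gives $y\nVdash B[u]$. ∎

**Example 2.** Let $(c,c)$ be a loop of weight $e_1$, and let $w\Vdash c\land\mathrm{Link}_{c,c}\land B[\boldsymbol\mu]$. The axiom $\mathrm T_\Diamond$ gives a successor of $w$ satisfying $c\land B[\boldsymbol\mu]$. By Lem. 4, $w\Vdash B[\boldsymbol\mu+e_1]$. Repeating the argument gives $w\Vdash B[\boldsymbol\mu+ne_1]$ for every $n$.

To carry out this argument for a general axiom, we follow walks of $\Gamma$ inside a model. For a walk $\alpha=c_0,\dots,c_n$ from the root, we write $w\xrightarrow{\alpha}y$ iff there is a path $w=w_0R\cdots Rw_n=y$ with $w_s\Vdash c_s$ for all $s\leq n$.

**Lemma 5.** Let $w\Vdash\Xi$ and $w\xrightarrow{\alpha}y$. Let $n\geq0$ be such that $\alpha$ has length at most $\ell-n$.

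1. For each walk $\beta$ of length $n$ from $\mathrm{end}(\alpha)$, there is a $z$ with $yR^nz$ and $w\xrightarrow{\alpha\beta}z$.
2. If $yR^nz$, then $w\xrightarrow{\alpha\beta}z$ for some walk $\beta$ of length $n$.
3. For all base formulae $B$ and all $u\geq\kappa$, we have $w\Vdash B[u]$ iff $y\Vdash B[u-\delta(\alpha)]$.

*Proof.* The formula $\chi$ holds at every world reachable from $w$ in at most $\ell$ steps of $R$. Item 1 follows from its subformulae $\Diamond c'$, and item 2 from its subformulae $\Box\bigvee c'$. For item 3, apply Lem. 4 to each edge of $\alpha$. This is permitted because $u-\delta(\alpha')\geq\boldsymbol\mu$ for every initial segment $\alpha'$ of $\alpha$. ∎

**Lemma 6.** Suppose that all instances of $G$ are globally true on a model, and that $w\Vdash\Xi$. Then every $G$-fork has a completion whose gain $d$ satisfies the following: for all base formulae $B$, if $w\Vdash B[\kappa]$, then $w\Vdash B[\kappa+d]$.

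*Proof.* Let $(\pi,\rho)$ be a $G$-fork, and let $\alpha$ be a shortest walk from $c_0$ to its first vertex. All walks below have length at most $\ell$. By Lem. 5(1), there are worlds $y,y_1,y_2$ with
$$w\xrightarrow{\alpha}y,\qquad yR^hy_1,\qquad yR^jy_2,\qquad w\xrightarrow{\alpha\pi}y_1,\qquad w\xrightarrow{\alpha\rho}y_2.$$

We first find a completion for a single $B$ with $w\Vdash B[\kappa]$. Put
$$Z:=\bigvee_{\pi'}\big(\mathrm{end}(\pi')\land B[\kappa-\delta(\alpha\pi\pi')]\big),$$
where $\pi'$ ranges over the walks of length $i$ from $\mathrm{end}(\pi)$.

We claim that $y_1\Vdash\Box^iZ$. Let $y_1\leq y_1'R^iz$. Apply (F1) backward along the path from $w$ to $y_1$. By persistence, this gives a $w'\geq w$ with $w'\xrightarrow{\alpha\pi}y_1'$ and $w'\Vdash\Xi\land B[\kappa]$. By Lem. 5(2), $w'\xrightarrow{\alpha\pi\pi'}z$ for some $\pi'$ of length $i$. By Lem. 5(3), $z$ satisfies the corresponding disjunct of $Z$. The claim follows by (1).

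Hence $y\Vdash\Diamond^h\Box^iZ$, and $G$ yields $y\Vdash\Box^j\Diamond^kZ$. So there are a world $z$ with $y_2R^kz$ and a walk $\pi'$ of length $i$ from $\mathrm{end}(\pi)$ such that
$$z\Vdash\mathrm{end}(\pi')\land B[\kappa-\delta(\alpha\pi\pi')].$$
By Lem. 5(2), $w\xrightarrow{\alpha\rho\rho'}z$ for some $\rho'$ of length $k$. Since $z\Vdash\chi$, at most one vertex holds at $z$, so $\mathrm{end}(\pi')=\mathrm{end}(\rho')$. Thus $(\pi',\rho')$ is a completion. Its gain $d$ lies in $\mathbb N^3$, and
$$\kappa-\delta(\alpha\pi\pi')=\kappa+d-\delta(\alpha\rho\rho').$$
Lem. 5(3), applied to $\alpha\rho\rho'$, gives $w\Vdash B[\kappa+d]$.

Finally, we make the completion independent of $B$. The fork has only finitely many completions. Suppose that for each of their gains $d$ there were a $B_d$ with $w\Vdash B_d[\kappa]$ and $w\nVdash B_d[\kappa+d]$. Then the conjunction of the $B_d$ would contradict what we have just proved. ∎

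**Theorem 3 (Undecidability Criterion).** Let $\Gamma$ be spanning for the Scott-Lemmon axiom $G$. Then every logic $L$ with $\mathsf{IK}+G\subseteq L\subseteq\mathrm{Log}(\Gamma)$ is $\Sigma^0_1$-hard, and hence undecidable.

*Proof.* From a tile system $\mathcal T$ we compute the formula
$$A_{\mathcal T}:=\Big(\Xi\land\bigwedge_{u\in\{0,\dots,3\ell\mu\}^3}\Theta[\kappa+u]\Big)\supset g.$$
By Thm. 2, it suffices to show that $A_{\mathcal T}\notin L$ iff $\mathcal T$ tiles $\mathbb Z^2$.

Suppose that $A_{\mathcal T}\notin L$. By Thm. 1, there is a model on which all instances of $G$ are globally true, with a world $w$ that satisfies the antecedent of $A_{\mathcal T}$ but not $g$. Let
$$U:=\{u\in\mathbb N^3\mid w\Vdash\Theta[\kappa+u]\}.$$
Apply Lem. 6 to the three forks that make $\Gamma$ spanning, and take $B:=\Theta[u]$ for $u\in U$. This gives linearly independent gains $d_1,d_2,d_3\in\mathbb N^3$ with $U+d_r\subseteq U$ for each $r$. Their coordinates are at most $\ell\mu$.

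Consider an integer point $\sum_r\xi_rd_r$ with real coefficients $\xi_r\geq0$. It is the sum of $\sum_r\lfloor\xi_r\rfloor d_r$ and a vector in $\{0,\dots,3\ell\mu\}^3\subseteq U$, so it belongs to $U$. Thus $U$ contains all integer points of the cone generated by $d_1,d_2,d_3$. This cone has non-empty interior, and so contains arbitrarily large balls. Hence $\kappa+U$ is thick, and $\mathcal T$ tiles $\mathbb Z^2$ by Lem. 2.

Conversely, suppose that $\mathcal T$ tiles $\mathbb Z^2$, and take $X$ from Lem. 3. At the world $(x,c)$ of $X\otimes\Gamma$, make true the atom $c$ and the atoms of $\Phi$ true at $x$. A base formula then holds at $(x,c)$ iff it holds at $x$. In particular, every $\Theta[u]$ is globally true.

For an edge $(c,c')$ of weight $d$, the only successor of $(x,c)$ with second component $c'$ is $(x+d,c')$. By Lem. 3(1),
$$x+d\Vdash p[\boldsymbol\mu]\quad\text{iff}\quad x+d+\boldsymbol\mu\Vdash p\quad\text{iff}\quad x\Vdash p[\boldsymbol\mu+d].$$
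Since $\leq$ preserves second components, $\mathrm{Link}_{c,c'}$ holds at every $(x,c)$. The remaining parts of $\chi$ hold by Def. 7. Therefore $(o,c_0)$ refutes $A_{\mathcal T}$, so $A_{\mathcal T}$ belongs neither to $\mathrm{Log}(\Gamma)$ nor to $L$. ∎

## 6 Undecidable Logics

It remains to construct spanning graphs. A logic has the *finite model property* iff it is the logic of a class of finite frames. Every finitely axiomatized logic is recursively enumerable, and by Harrop's argument [8] it is decidable if it has the finite model property. So each finitely axiomatized logic covered by Thm. 3 is $\Sigma^0_1$-complete and lacks this property.

We repeatedly use weights of one form. Let $G(h,i,j,k)$ have slope $s\neq0$, let $\eta\in\{1,-1\}$ be the sign of $s$, and let $N\geq h+i+j+k$. Give each edge a *mark* $\varepsilon(c,c')\in\{0,e_1,e_2,e_3\}$, and put
$$\delta(c,c'):=\eta\,(N\mathbf 1+\varepsilon(c,c')).\tag{4}$$
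The gain of a completion is then
$$\eta sN\mathbf 1+\eta\big(\varepsilon(\rho\rho')-\varepsilon(\pi\pi')\big).$$
Each coordinate of the first term is at least $N$, and each coordinate of the second is at least $-N$. Hence a graph with weights (4) admits the axiom as soon as every fork has a completion.

**Theorem 4 (Single Axioms).** Let $G$ be $\Diamond^h\Box^iA\supset\Box^j\Diamond^kA$, where $i+k\geq1$ and $h+i\neq j+k$. Then $\mathsf{IK}+G$ and $\mathsf{IK}+G+\mathrm D$ are $\Sigma^0_1$-complete and lack the finite model property.

*Proof.* By Lem. 1 and Thm. 3, it suffices to find a spanning graph for $G$ in which every vertex has an outgoing edge. By Remark 1 we may pass to the dual axiom. So we may assume that either $h,j\geq1$ or $j=0$.

*Case 1: $h,j\geq1$.* Take the complete graph on $\{0,1,2,3\}$, and add a new root $c_0$ with an edge to each of these four vertices. Use the weights (4), marking $(c_0,r)$ with $e_r$ for $r=1,2,3$, and all other edges with $0$. Both walks of any fork end in the complete part. As $i+k\geq1$, the fork has a completion.

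For the $r$-th fork, let $\pi$ begin with $(c_0,0)$ and let $\rho$ begin with $(c_0,r)$. No walk returns to the root, so every completion has gain $\eta sN\mathbf 1+\eta e_r$. These three vectors have determinant $3\eta sN+\eta\neq0$.

*Case 2: $j=0$ and $k\geq1$.* Take vertices $c_0,1,2,3$, a loop at each, and the edges $(c_0,r)$ for $r=1,2,3$. Use the weights (4), marking the loop at $r$ with $e_r$ and all other edges with $0$. The graph is reflexive and transitive. So if the walk $\pi$ of a fork leads from $c$ to $c'$, then $(c,c')$ is an edge. We complete the fork by letting $\pi'$ loop at $c'$, and letting $\rho'$ take this edge and then loop.

The fork starting at $r$ has exactly one completion, with gain $\eta s(N\mathbf 1+e_r)$. These three vectors are linearly independent.

*Case 3: $j=k=0$, and hence $i\geq1$.* Here a fork is a walk $\pi$ of length $h$, and a completion is a walk $\pi'$ of length $i$ back to its start. Instead of using (4), we colour the vertices with $1,2,3$ and give an edge the weight $-e_r$ when its source has colour $r$. The gain then counts the edges of $\pi\pi'$ by the colour of their source, and so lies in $\mathbb N^3$.

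If $h\geq i$, take the complete graph on $\{1,2,3\}$, with $r$ coloured $r$ and any vertex as root. Every fork has a completion. Let the $r$-th fork loop at $r$. For any completion, the $r$-th coordinate of the gain is at least $h+1$, while the other two sum to at most $i-1$. The three gains thus form a strictly diagonally dominant matrix, which is invertible.

If $h<i$, take the vertices $1,\dots,3(2i+1)$, with an edge $(c,c')$ whenever $c$ and $c'$ differ by at most one, and any vertex as root. Colour the three consecutive blocks of $2i+1$ vertices with $1,2,3$. Every fork can be completed by retracing $\pi$ and then looping. Let the $r$-th fork loop at the middle vertex of block $r$. Every completion stays inside this block, and so has gain $(h+i)e_r$. ∎

**Corollary 1.** If $m\neq n+1$, then $\mathsf{IK}+(\Diamond^n\Box A\supset\Box^mA)$ and $\mathsf{IK}+(\Diamond^mA\supset\Box^n\Diamond A)$ are undecidable. In particular, each of $\mathrm T_\Box$, $\mathrm T_\Diamond$, $\mathrm B_\Box$, $\mathrm B_\Diamond$, $4_\Box$, $4_\Diamond$, $5_\Box$ and $5_\Diamond$ alone axiomatizes an undecidable extension of $\mathsf{IK}$.

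Thm. 4 also covers axioms that are not halves, such as each of the density axioms $\Box\Box A\supset\Box A$ and $\Diamond A\supset\Diamond\Diamond A$. We finish with combinations of axioms.

**Theorem 5 (Combinations of Axioms).** Every logic $L$ that satisfies one of the following conditions is undecidable.

1. $\mathsf{IK}+G\subseteq L\subseteq\mathsf{IK}+\mathcal H+\mathrm D$, where $G\in\mathcal H$ and $\mathcal H$ is a finite set of halves whose slopes are all positive or all negative.
2. $\mathsf{IK}+G\subseteq L\subseteq\mathsf{IK}+\mathcal H+\mathrm T_\Box+\mathrm T_\Diamond$, where $G\in\mathcal H$ and $\mathcal H$ is $\{\mathrm B_\Diamond,4_\Box,5_\Diamond\}$ or $\{\mathrm B_\Box,4_\Diamond,5_\Box\}$.
3. $\mathsf{IK}+4_\Box\subseteq L\subseteq\mathsf{IK}+4_\Box+\Box^3\bot$.

The third interval contains $\mathsf{IK}$ extended with Löb's axiom $\Box(\Box A\supset A)\supset\Box A$.

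*Proof.* In each case we give a graph and apply Lem. 1 and Thm. 3.

(1) Take the complete graph on $\{1,2,3\}$. Use the weights (4), with $\varepsilon(c,c'):=e_c$ and $N$ large enough for all members of $\mathcal H$. In a complete graph, every fork of a half has exactly one completion. So the graph admits every member of $\mathcal H$. The $G$-fork that only loops at $r$ is completed by the loop at $r$, with gain $\eta s(N\mathbf 1+e_r)$, where $s$ is the slope of $G$. Hence the graph is spanning for $G$.

(2) By Remark 1, it suffices to treat $\mathcal H=\{\mathrm B_\Diamond,4_\Box,5_\Diamond\}$. Take the complete graph on $\{0,1,2,3\}$, and put $e_0:=0$. Let $\delta(c,c):=0$, and let $\delta(c,c'):=e_c+e_{c'}$ for $c\neq c'$. All gains for $\mathrm T_\Box$ and $\mathrm T_\Diamond$ are $0$. The gains for the members of $\mathcal H$ are the vectors
$$\delta(c,c')+\delta(c',c'')-\delta(c,c''),$$
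with $c''=c$ in the case of $\mathrm B_\Diamond$. These lie in $\mathbb N^3$. For each of the three axioms, the choice $c=c''=0$ and $c'=r$ gives a fork whose only completion has gain $2e_r$.

(3) The graph of Example 1 is spanning for $4_\Box$. It has no walk of length three, so its derived frames validate $\Box^3\bot$.

For the last claim, Löb's axiom for $A\land\Box A$ yields $4_\Box$ by the usual derivation, which is intuitionistic. Conversely, reason in $\mathsf{IK}+4_\Box+\Box^3\bot$ from the assumption $\Box(\Box A\supset A)$. We have $\Box^2(\Box A\supset A)$ by $4_\Box$, and $\Box^3A$ by $\Box^3\bot$. These give $\Box^2A$, and the assumption then gives $\Box A$. ∎

## 7 Conclusion

We have shown that a single Scott-Lemmon axiom with $i+k\geq1$ and non-zero slope always gives an undecidable extension of $\mathsf{IK}$. The decision procedures for $\mathsf{IK}+\mathrm T$, $\mathsf{IK}+\mathrm B$ and $\mathsf{IK4}$ therefore depend on both conjuncts of the axiom. Moreover, for the axioms of Thm. 4, the cut-free calculi of [12] admit no complete and terminating proof search.

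The hypothesis on the slope cannot simply be dropped, since D has slope $0$ and $\mathsf{IK}+\mathrm D$ is decidable [17]. We have not classified the axioms of slope $0$, which include the remaining halves $\Diamond^n\Box A\supset\Box^{n+1}A$ and $\Diamond^{n+1}A\supset\Box^n\Diamond A$ for $n\geq1$. We also leave open the axioms with $i=k=0$, such as $A\supset\Box A$, and mixed systems such as $\mathsf{IK4}+\mathrm T_\Box$. It would be interesting to know whether a finite set of halves gives a decidable logic whenever no weighted graph admitting all of them is spanning for one of them.
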